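\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Stability Threshold and a Concentration Bound\\ for Synthetic Gradients in Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the synthetic gradient method for online training of recurrent networks is guaranteed to converge, for synthesizers that are linear in fixed features. Suppose that the network has $d$ hidden units and contracts at rate $r<1$ in some norm, and that backpropagation is truncated after $T$ steps. The synthesizer converges for every such network if and only if $r^T<2/(1+\sqrt d)$. Beyond this threshold it can diverge even with independent inputs. We find the corresponding threshold for BP($\lambda$) as well. Below the threshold, we prove an all-time high-probability bound for the full algorithm started in a well of the loss. The weights and the synthesizer are updated together along one input stream, without projection. The squared gradient of the loss decays on average at rate $\tilde O(n^{-1/2})$, down to a floor set by the approximation error. The proofs combine an inequality between a norm and its dual with a Poisson equation that is used only until the iterates first leave a good set.
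\end{abstract}

\section{Introduction}

Synthetic gradients are a way to train a recurrent network online without unrolling it over a long horizon \citep{Jaderberg}. Backpropagation is cut after $T$ steps. A second model, the synthesizer, predicts the gradient of all later losses with respect to the hidden state at the cut. The synthesizer is trained on its own next prediction, propagated back through the network. This is temporal difference (TD) learning with the Jacobian of the network in place of the discount factor. The version with eligibility traces is called BP($\lambda$) \citep{Pemberton}. We ask when these algorithms converge. To our knowledge, no convergence theorem was available for them in nonlinear recurrent networks, even for a linear synthesizer.

On-policy linear TD learning converges for every discount factor below one \citep{TVR}. One might therefore expect synthetic gradients to converge whenever the network is a contraction. We show that this is false. For networks of width $d$ that contract at rate $r$, the exact condition is
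\[
r^T<\frac{2}{1+\sqrt d}.
\]
For $d=1$ this is the classical condition. For wide networks, the truncation horizon has to grow like $\log d$. The obstruction is geometric: for any particular norm, $\sqrt d$ can be replaced by the distance of that norm from a Euclidean one, and this is nearly sharp for every norm.

Training the weights along with the synthesizer raises a second difficulty. The iterates have no a priori bound, and the weights may enter a region where the network is unstable. The hidden state then need not have a stationary law, so even the mean update is undefined. We handle this with the idea that \citet{CB} used for unprojected TD(0). A Poisson equation turns the Markov noise into a martingale, and the martingale is concentrated only on paths that have behaved well so far. An induction on time shows that these paths continue to behave well. The resulting estimate drives both our convergence proofs and our divergence proofs.

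\subsection{Related Works}

\citet{Czarnecki} study the critical points created by synthetic gradients and prove convergence for a linear feedforward model. \citet{Pemberton} show that BP($\lambda$) approximates its forward view for small stepsizes. \citet{Marschall} compare synthetic gradients with other online rules, and \citet{ZTK} study when they improve on the sample efficiency of backpropagation. For algorithms that do not bootstrap, \citet{Masse} prove local convergence of real-time recurrent learning and of backpropagation with growing truncation, and \citet{Aicher} control the truncation bias. Contraction is a standard hypothesis in this area \citep{Miller}.

In control, learning the gradient of a value function by bootstrapping is known as dual heuristic programming. \citet{Werbos} examines its stability in linear-quadratic problems, and \citet{Fairbank} give divergent examples in which the policy is greedy and changes with the critic. In our first counterexample the dynamics are fixed and contractive, and the data are on-policy. \citet{Devraj} develop least-squares methods for value gradients. A gap of $\sqrt d$ between arbitrary and ellipsoidal norms is familiar from the joint spectral radius \citep{Ando,Blondel}. That gap gives the sufficient condition $r^T<1/\sqrt d$, but it gives neither the exact threshold nor a divergent example.

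Recent all-time bounds for stochastic approximation include \citet{AMZ}, for noise with a finite-state Markov component, and \citet{Chandak26}, for contractive maps with multiplicative noise. \citet{Lee} treat unprojected linear TD(0). Here the objective is nonconvex, and the noise is a continuous-state chain whose stability depends on the iterate. Besides the method of \citet{CB}, we use parameter-dependent Poisson equations \citep{BMP}, subtraction of an averaged noise sequence \citep{Bravo,Chandak25}, comparison with the mean flow over blocks \citep{Benaim}, and a composite Lyapunov function of the kind used for single-timescale actor-critic methods \citep{CSY}.

\subsection{Outline and Notation}

Section \ref{sec:back} describes the algorithm and its mean field. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Appendix \ref{app:mart} records the martingale inequality we need, and Appendix \ref{app:tech} proves the supporting lemmas.

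We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, taken in the Frobenius sense for matrices. The symbol $\|\cdot\|$ is reserved for the norm in which the network contracts, and $\|\cdot\|_*$ for its dual. Transposes are written $M^\top$. Constants $C$ may change from line to line. They may depend on the problem instance, including $d$, but not on the times $n,n_0$ or the confidence parameter $\delta$.

\section{Background on Synthetic Gradients}\label{sec:back}

A recurrent network with weights $\theta\in\RR^q$ reads inputs $x_n\in\cX$, which include any training targets. Its hidden state $h_n\in\RR^d$ and its loss are
\[
h_n=f(\theta_{n-1},h_{n-1},x_n),\qquad \ell_n=\ell(\theta_{n-1},h_{n-1},x_n).
\]
Let $J_n=\partial_hf$, $G_n=\partial_\theta f$, $\nabla_h\ell_n$ and $\nabla_\theta\ell_n$ be the derivatives at these arguments. Given features $\varphi_n=\varphi(h_n,x_n)\in\RR^m$, the synthesizer estimates the gradient of $\sum_{k>n}\ell_k$ with respect to $h_n$ by $W\varphi_n$, where $W\in\RR^{d\times m}$. Common choices are $\varphi=h$ and $\varphi=(h,1)$.

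Fix $\lambda\in[0,1]$ and $c\ge0$. For $n>n_0$, the algorithm is
\begin{equation}\label{alg}
\begin{aligned}
e_n&=\nabla_h\ell_n+J_n^\top W_{n-1}\varphi_n-W_{n-1}\varphi_{n-1},\\
W_n&=W_{n-1}+a_nQ_{n-1}(e_n),\\
\theta_n&=\theta_{n-1}-c\,a_n\big(\nabla_\theta\ell_n+G_n^\top W_{n-1}\varphi_n\big).
\end{aligned}
\end{equation}
The trace $Q_n$ is the linear map from $\RR^d$ to $\RR^{d\times m}$ given by
\[
Q_n(v)=v\varphi_n^\top+\lambda Q_{n-1}(J_n^\top v),\qquad Q_{n_0}(v)=v\varphi_{n_0}^\top .
\]
The values $\theta_{n_0},W_{n_0},h_{n_0}$ are the initialization, so $n_0\ge3$ is simply an offset in the stepsize schedule. Setting $c=0$ freezes the weights.

Iteration \eqref{alg} is undiscounted BP($\lambda$). It also contains the method of \citet{Jaderberg} with truncation horizon $T$. For this, regard $T$ consecutive steps as one step of a network whose input is a block of $T$ inputs and whose loss is the sum over the block, and take $\lambda=0$.

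\subsection{Assumptions}

The following assumptions hold throughout. Here $\Theta\subseteq\RR^q$ is an open set, and nothing is assumed about weights outside it.

\begin{enumerate}
\item The inputs form a uniformly ergodic Markov chain with arbitrary initial state. That is, the law after $j$ steps approaches the stationary law geometrically in total variation, uniformly in the starting point. Independent inputs and finite irreducible aperiodic chains are examples.

\item The functions $f,\ell,\varphi$ are measurable, and are $C^3$ in $(\theta,h)$. They and their derivatives up to order three are bounded on compact subsets of $\Theta\times\RR^d$, uniformly in $x$. For some norm $\|\cdot\|$ and some $r\in(0,1)$,
\[
\|f(\theta,h,x)-f(\theta,h',x)\|\le r\|h-h'\|\qquad\text{for all }\theta\in\Theta,\ h,\ h',\ x .
\]

\item By contraction, running the network from the infinite past with fixed $\theta\in\Theta$ and stationary inputs gives a stationary process. Write $E_\theta$ for its expectation. We assume that $E_\theta[\varphi_0\varphi_0^\top]$ is positive definite.

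\item The stepsizes are $a_n=an^{-\alpha}$ with $a>0$ and $0<\alpha<1$. They need not be square-summable.
\end{enumerate}

Let $\kappa$ be the smallest number such that, after a linear change of coordinates,
\begin{equation}\label{norms}
\|v\|\le|v|\le\kappa\|v\|,\qquad\text{and hence}\qquad |v|\le\|v\|_*\le\kappa|v|,\qquad v\in\RR^d .
\end{equation}
This is the Banach--Mazur distance of $\|\cdot\|$ from the Euclidean norm. The theorem of \citet{John} states that $\kappa\le\sqrt d$. The substitution $h\mapsto Mh$, $W\mapsto M^{-\top}W$, with the feature values unchanged, carries \eqref{alg} into itself. We may therefore work in coordinates where \eqref{norms} holds. The algorithm does not need to know them.

\subsection{Formulation as a Stochastic Approximation Iteration}

The training objective is the long-run loss $L(\theta)=E_\theta[\ell_1]$. Fix $\theta$ and let $s_n=(h_n,x_n)$, which is a Markov chain. For $\RR^d$-valued functions of $s$, put $\langle u,u'\rangle_\theta=E_\theta\langle u(s_0),u'(s_0)\rangle$, with norm $|u|_\theta$. Define the operators
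\[
(\cP u)(s)=E_\theta[J_1^\top u(s_1)\mid s_0=s],\qquad \cT=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}\cP^j .
\]
By \eqref{norms} and stationarity, $|\cP^ju|_\theta\le\kappa r^j|u|_\theta$. The function that the synthesizer should learn is
\[
g=\sum_{j\ge0}\cP^jg_0,\qquad g_0(s)=E_\theta[\nabla_h\ell_1\mid s_0=s].
\]
Write $u_W(s)=W\varphi(s)$, and let $\cE(\theta)=\min_W|g-u_W|_\theta$ be the approximation error of the features.

With $z_n=(\theta_n,W_n)$ and $Y_n=(x_n,h_n,Q_n)$, iteration \eqref{alg} has the form
\[
z_n=z_{n-1}+a_nH(z_{n-1},Y_{n-1},x_n)=z_{n-1}+a_n\big(\bar H(z_{n-1})+\xi_n\big).
\]
Here $\bar H(z)=E_\theta[H(z,Y_0,x_1)]$ is the mean field and $\xi_n$ is the noise. The second form is defined as long as $\theta_{n-1}\in\Theta$.

\begin{lemma}\label{lem:mean}
We have $\bar H(\theta,W)=\big(-cF(\theta,W),\ b(\theta)-\cA(\theta)W\big)$, where
\begin{gather*}
F(\theta,W)=E_\theta[\nabla_\theta\ell_1+G_1^\top W\varphi_1],\\
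\cA(\theta)W=E_\theta\big[((I-\cT)u_W)(s_0)\,\varphi_0^\top\big],\qquad
b(\theta)=E_\theta\big[((I-\cT)g)(s_0)\,\varphi_0^\top\big].
\end{gather*}
The functions $L,F,\cA,b$ have locally Lipschitz first derivatives, and $\nabla L(\theta)=E_\theta[\nabla_\theta\ell_1+G_1^\top g(s_1)]$.
\end{lemma}

The quantity that governs stability is
\[
\varrho=\frac{1+\kappa}{2}\,r_\lambda,\qquad\text{where}\quad r_\lambda=\frac{(1-\lambda)r}{1-\lambda r}.
\]

\begin{lemma}\label{lem:mono}
Every $v\in\RR^d$ satisfies
\begin{equation}\label{key}
\kappa\|v\|^2+\kappa^{-1}\|v\|_*^2\le(1+\kappa)|v|^2 .
\end{equation}
Consequently $\langle W,\cA(\theta)W\rangle\ge(1-\varrho)|u_W|_\theta^2$. If $\varrho<1$, then $W^*(\theta)=\cA(\theta)^{-1}b(\theta)$ exists, and
\[
|u_{W^*(\theta)}-g|_\theta\le\frac{1+\varrho}{1-\varrho}\,\cE(\theta),\qquad
|F(\theta,W^*(\theta))-\nabla L(\theta)|\le\beta(\theta),
\]
where $\beta(\theta)=\frac{1+\varrho}{1-\varrho}\,(E_\theta|G_1|^2)^{1/2}\,\cE(\theta)$.
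\end{lemma}

Both lemmas are proved in Appendix \ref{app:tech}. Inequality \eqref{key} says that a vector cannot be extreme for the norm and for its dual at once. It applies because the two ends of a bootstrapping step have the same law.

\section{Main Results}\label{sec:main}

For $n\ge n_0$ and $0<\delta<1$, set
\[
t_n=\sum_{k=n_0+1}^na_k,\qquad \eps_n=a_n\log(n/\delta).
\]
We begin with frozen weights. Say that the synthesizer \emph{explodes} for a given network if there is $\gamma>0$ with the following property. For every $h_{n_0}$, every sufficiently large $n_0$, every loss and Lebesgue-almost every $W_{n_0}$, almost surely $|W_n|\ge\exp(\gamma n^{1-\alpha})$ for all large $n$.

\begin{theorem}\label{thm:threshold}
Let $c=0$.
\begin{enumerate}[(a)]
\item If $\varrho<1$, then for every $\theta\in\Theta$, every $n_0$ and every initialization,
\[
|W_n-W^*(\theta)|=O\big(\sqrt{a_n\log n}\big)\quad\text{almost surely.}
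\]
In particular, this holds for all networks of width $d$ when $r_\lambda<2/(1+\sqrt d)$.
\item For every $d\ge2$ and $r\in(0,1)$ there is a network with i.i.d.\ inputs from a finite set and with $\varphi=h$ that has the following properties. If $r_\lambda>2/(1+\sqrt d)$, the synthesizer explodes. If $r_\lambda=2/(1+\sqrt d)$ and $\ell=|h|^2/2$, then $\{W_n\}$ is almost surely unbounded from every initialization.
\item Let $\lambda=0$. For every norm on $\RR^d$ and every $r\in(2/\kappa,1)$, there is a network that is affine in $h$, contracts at rate $r$ in that norm, and for which the synthesizer explodes.
\end{enumerate}
\end{theorem}

We next let the weights move. Call a bounded open set $D$ with $\bar D\subset\Theta$ a \emph{well} if, for some number $\bar L$,
\[
L<\bar L\ \text{ in }D,\qquad L=\bar L\ \text{ and }\ |\nabla L|>2\beta\ \text{ on }\partial D .
\]
The last condition says that the bias of the synthesizer is too small to push the weights over the rim. A well may contain any number of minima and saddle points. Define its error floor by
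\[
\Delta=\sup_{\theta\in\bar D}\big(4\beta(\theta)^2-|\nabla L(\theta)|^2\big)_+ .
\]

\begin{theorem}\label{thm:joint}
Let $\varrho<1$ and let $D$ be a well. Fix an initialization with $\theta_{n_0}\in D$. There is $c_0>0$ such that, for each $c\in(0,c_0]$, there are constants $C,\eps_*>0$ for which the following holds. If $\eps_{n_0}\le\eps_*$, then with probability at least $1-\delta$, for all $n>n_0$ simultaneously:
\begin{enumerate}[(a)]
\item $\theta_n\in D$ and $|W_n|\le C$.
\item The gradients satisfy
\[
\frac1{t_n}\sum_{k=n_0+1}^na_k|\nabla L(\theta_{k-1})|^2\le4\Delta+\frac C{t_n}\Big(1+\sum_{k=n_0+1}^na_k\eps_k\Big).
\]
\item Suppose also that $|\nabla L|^2\ge\sigma(L-L_*)$ on $D$, where $\sigma>0$ and $L_*=\min_{\bar D}L$. Then, for a constant $\sigma'>0$,
\[
L(\theta_n)-L_*+|W_n-W^*(\theta_n)|^2\le C\big(e^{-\sigma't_n}+a_n\log(n/\delta)+\Delta\big).
\]
\end{enumerate}
\end{theorem}

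Above the threshold, the instability of the synthesizer can ruin training even when every other condition is favorable.

\begin{theorem}\label{thm:fail}
Let $r_\lambda>2/(1+\sqrt d)$. There are a network and a loss with i.i.d.\ inputs, $\varphi=h$, $\Theta=\RR$, $L(\theta)=\theta^2/2$ and $\cE\equiv0$ for which the following holds. Start at the minimizer $\theta_{n_0}=0$, with $W_{n_0}=0$ and $h_{n_0}=0$. Then for every $c>0$ and every $M$,
\[
P\big(\sup\nolimits_nL(\theta_n)>M\big)\to1\qquad\text{as }n_0\to\infty .
\]
\end{theorem}

We add some comments on these results.

\begin{remark}
Call a method \emph{safe} for $(d,r)$ if, with frozen weights, $W_n$ converges almost surely for every instance with width $d$ and contraction rate $r$, and for every initialization.
\begin{corollary}\label{cor}
Synthetic gradients with truncation horizon $T$ are safe if and only if
\[
T>\frac{\log\big((1+\sqrt d)/2\big)}{\log(1/r)} .
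\]
BP($\lambda$) is safe if and only if $(1-\lambda)\,r\,(\sqrt d-1)<2(1-r)$.
\end{corollary}
The proof is at the end of Appendix \ref{app:tech}. For $d=1024$ and $r=0.9$, safety requires $T\ge27$, or $\lambda$ above approximately $0.993$.
\end{remark}

\begin{remark}
By parts (a) and (c) of Theorem \ref{thm:threshold}, the critical rate for a given norm and $\lambda=0$ lies between $2/(\kappa+1)$ and $2/\kappa$. If the network contracts in a Euclidean norm, then $\kappa=1$ and every $T$ and $\lambda$ work. This covers $h_n=\tanh(Ah_{n-1}+Bx_n)$ when $A$ has spectral norm below one.
\end{remark}

\begin{remark}
The condition $\eps_{n_0}\le\eps_*$ asks for an offset $n_0$ of order $\log^{1/\alpha}(e/\delta)$. For $\alpha=1/2$ and $n\ge2n_0$, the bound in Theorem \ref{thm:joint}(b) is
\[
4\Delta+O\Big(\frac{\log n\,\log(n/\delta)}{\sqrt n}\Big).
\]
Up to logarithms and the floor, this is the usual rate of stochastic gradient descent with unbiased gradients.
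\end{remark}

\begin{remark}
The floor vanishes if $2\beta\le|\nabla L|$ on $\bar D$, and in particular if $\cE\equiv0$. For example, let the inputs be i.i.d., let $f$ be affine in $h$ with coefficients depending on $(\theta,x)$, and let $\ell$ be quadratic in $h$. Then $g_0$ is affine and $\cP$ preserves affine functions, so $\cE\equiv0$ for $\varphi=(h,1)$. For such networks Theorem \ref{thm:joint} shows that synthetic gradients remove the truncation bias entirely.
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

We first bound the noise up to the first exit from a compact set. This step does not use the condition $\varrho<1$.

Taking $\eps_{n_0}$ small forces $n_0$ to be large. For large $n_0$ we have $a_n<1$, the sequence $\eps_n$ is decreasing, and $\eps_{n-1}/\eps_n\le a_{n-1}/a_n=1+o(a_n)$. We use the following consequence. Let $\sigma>0$, $u_{n_0}\ge0$, and $w_n>0$ with $w_{n-1}/w_n\le a_{n-1}/a_n$. If $n_0$ is large enough in terms of $\sigma,a,\alpha$, then
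\begin{equation}\label{rec}
u_n\le(1-\sigma a_n)u_{n-1}+a_nw_n\ \text{ for all }n>n_0
\quad\Longrightarrow\quad u_n\le e^{-\sigma t_n}u_{n_0}+2w_n/\sigma .
\end{equation}
This follows by induction from $(1-\sigma a_n)w_{n-1}\le(1-\sigma a_n/2)w_n$.

Fix a compact set $\cK\subset\Theta\times\RR^{d\times m}$ and let $\tau=\inf\{n\ge n_0:z_n\notin\cK\}$. Measure traces by $\|Q\|=\sup_{\|v\|_*\le1}|Q(v)|$. For $n_0<n\le\tau$,
\[
\|h_n\|\le r\|h_{n-1}\|+\|f(\theta_{n-1},0,x_n)\|,\qquad \|Q_n\|\le r\|Q_{n-1}\|+|\varphi_n| .
\]
Choose $R_1$ large and then $R_2$ large. The set $\cY=\cX\times\{\|h\|\le R_1\}\times\{\|Q\|\le R_2\}$ then contains $Y_{n_0}$ and is invariant under every step taken from $\cK$.

\begin{lemma}\label{lem:poisson}
There is a bounded function $U$ on $\cK\times\cY$ such that $|U(z,Y)-U(z',Y)|\le C|z-z'|^{1/2}$ and
\[
U(z,Y)=E\big[H(z,Y_0,x_1)-\bar H(z)+U(z,Y_1)\mid Y_0=Y\big],
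\]
where the step from $Y_0$ to $Y_1$ uses the weights in $z$.
\end{lemma}

The proof is in Appendix \ref{app:tech}. For $n\le\tau$, define the averaged noise and the corrected iterate by
\[
N_{n_0}=0,\qquad N_n=(1-a_n)N_{n-1}+a_n\xi_n,\qquad \hat z_n=z_n-N_n .
\]
Subtracting the two recursions gives
\begin{equation}\label{hat}
\hat z_n=\hat z_{n-1}+a_n\big(\bar H(z_{n-1})+N_{n-1}\big).
\end{equation}

\begin{lemma}\label{lem:noise}
Let $n_0$ be large and $Y_{n_0}\in\cY$. With probability at least $1-\delta$, we have $|N_n|^2\le C\eps_n$ for all finite $n$ with $n_0\le n\le\tau$.
\end{lemma}

\begin{proof}
Fix $n$ and put $\chi_k=a_k\prod_{j=k+1}^n(1-a_j)$, so that $N_n=\sum_{k=n_0+1}^n\chi_k\xi_k$. These weights sum to at most one. They increase with $k$, because $a_{k-1}(1-a_k)\le a_k$. Hence $\chi_k\le a_n$ and $\sum_k\chi_k^2\le a_n$. Let
\[
M_k=\xi_k+U(z_{k-1},Y_k)-U(z_{k-1},Y_{k-1})\quad\text{if }k\le\tau,\qquad M_k=0\quad\text{otherwise.}
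\]
The event $\{k\le\tau\}$ is known at time $k-1$. By Lemma \ref{lem:poisson}, the $M_k$ are therefore bounded martingale differences, whatever the algorithm does after time $\tau$.

On $\{n\le\tau\}$, summation by parts gives
\begin{align*}
N_n-\sum_{k=n_0+1}^n\chi_kM_k={}&\chi_{n_0+1}U(z_{n_0},Y_{n_0})-\chi_nU(z_{n-1},Y_n)
+\sum_{k=n_0+1}^{n-1}(\chi_{k+1}-\chi_k)U(z_k,Y_k)\\
&+\sum_{k=n_0+1}^{n-1}\chi_k\big(U(z_k,Y_k)-U(z_{k-1},Y_k)\big).
\end{align*}
The first line on the right has norm at most $Ca_n$. Since $|z_k-z_{k-1}|\le Ca_k$, the second has norm at most $C\sum_k\chi_k\sqrt{a_k}$, which is at most $C\sqrt{a_n}$ by \eqref{rec}.

Apply Theorem \ref{thm:azuma} to each coordinate of $\sum_k\chi_kM_k$. For a suitable $C$, the norm of this sum exceeds $C\sqrt{\eps_n}$ with probability at most $\delta/n^2$. A union bound over $n>n_0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
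Write $X=W-W^*(\theta)$ and
\[
V(z)=L(\theta)+\tfrac\omega2|X|^2,
\]
where $\omega\in(0,1]$ is small enough that $V(z_{n_0})<\bar L$. The set $\cV=\{z:\theta\in\bar D,\ V(z)\le\bar L\}$ is compact. Let $\cK$ be a compact neighborhood of $\cV$ in $\Theta\times\RR^{d\times m}$. By Lemmas \ref{lem:mean} and \ref{lem:mono} and Assumption 3, $\nabla V$ and $\bar H$ are Lipschitz on $\cK$, and $\langle X,\cA(\theta)X\rangle\ge\mu|X|^2$ there for some $\mu>0$.

\emph{The mean drift.} Put $B(\theta)=F(\theta,W^*(\theta))-\nabla L(\theta)$. This function is continuous, $|B|\le\beta$, and $|F-\nabla L-B|\le C|X|$. The derivative of $W^*$ is bounded on $\cK$. Hence, on $\cV$,
\begin{align*}
\langle\nabla V,\bar H\rangle&\le-c\langle\nabla L,\nabla L+B\rangle-\omega\mu|X|^2+cC|X|\big(|\nabla L|+|B|+|X|\big)\\
&\le-\tfrac{7c}{16}|\nabla L|^2+c|B|^2-(\omega\mu-cC')|X|^2,
\end{align*}
where $C'$ does not depend on $c$. Let $\psi=(4|B|^2-|\nabla L|^2)_+$, so that $\psi\le\Delta$ on $\bar D$. If $c\le\omega\mu/(2C')$, then
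\begin{equation}\label{drift}
\langle\nabla V,\bar H\rangle\le-\tfrac{3c}{16}|\nabla L|^2-\tfrac{\omega\mu}2|X|^2+\tfrac c4\psi .
\end{equation}
Define $R(z)=\frac c8|\nabla L|^2+\frac{\omega\mu}4|X|^2$.

\emph{The drift near the rim.} By the definition of a well and compactness, there is $\eta>0$ such that $\psi=0$ and $\nabla L\ne0$ on $\{\theta\in\bar D:L\ge\bar L-\eta\}$. Consider $z\in\cV$ with $V(z)=\bar L$. Either its weights lie in this set, or $R(z)\ge\mu\eta/2$. Choose $c_0\le\omega\mu/(2C')$ with $c_0\Delta<2\mu\eta$. In both cases $R-c\psi/4>0$ at $z$. By compactness there is $\gamma>0$ such that $V(z_{n_0})\le\bar L-\gamma$ and
\begin{equation}\label{rim}
R-\tfrac c4\psi\ge\gamma\qquad\text{on }\{z\in\cV:V(z)\ge\bar L-2\gamma\}.
\end{equation}
From here on, constants may depend on $c$.

\emph{The induction.} Work on the event of Lemma \ref{lem:noise}, with $\eps_*$ small. We claim that for every $n\ge n_0$,
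\begin{equation}\label{claim}
n<\tau,\qquad \hat z_n\in\cV,\qquad V(\hat z_n)\le\bar L-\gamma .
\end{equation}
This holds at $n_0$. Suppose it holds at $n-1$. Then $n\le\tau$, so the noise bound is available at both $n-1$ and $n$. By \eqref{hat},
\[
\hat z_n=\hat z_{n-1}+a_n\big(\bar H(\hat z_{n-1})+\iota_n\big),\qquad |\iota_n|^2\le C\eps_n .
\]
This step has length at most $Ca_n$, so the segment it traverses lies in $\cK$. We also have $|\nabla V|\le C(|\nabla L|+|X|)$. Taylor's formula, \eqref{drift} and Young's inequality give
\begin{equation}\label{descent}
V(\hat z_n)\le V(\hat z_{n-1})-a_n\big(R-\tfrac c4\psi\big)(\hat z_{n-1})+Ca_n\eps_n .
\end{equation}
If $V(\hat z_{n-1})\ge\bar L-2\gamma$, then \eqref{rim} and \eqref{descent} show that $V$ does not increase. Otherwise $V(\hat z_n)\le\bar L-2\gamma+Ca_n$. In both cases $V(\hat z_n)\le\bar L-\gamma$.

Along the segment we have $L\le V\le\bar L-\gamma+Ca_n<\bar L$. The weights therefore do not meet $\partial D$, and $\hat z_n\in\cV$. The same argument applies to the segment from $\hat z_n$ to $z_n$, whose length is at most $C\sqrt{\eps_n}$. It gives $z_n\in\cV$ and $\theta_n\in D$, and hence $n<\tau$. This proves \eqref{claim} and part (a).

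\emph{The rates.} Summing \eqref{descent} yields
\[
\frac c8\sum_{k=n_0+1}^na_k|\nabla L(\hat\theta_{k-1})|^2\le C+\frac c4\Delta t_n+C\sum_{k=n_0+1}^na_k\eps_k .
\]
Since $|\nabla L(\theta_{k-1})|^2\le2|\nabla L(\hat\theta_{k-1})|^2+C\eps_k$, part (b) follows.

Under the hypothesis of (c), $R\ge\sigma'(V-L_*)$ on $\cV$, with $\sigma'=\min(c\sigma/8,\mu/2)$. Then \eqref{descent} and \eqref{rec} give
\[
V(\hat z_n)-L_*\le C\big(e^{-\sigma't_n}+\eps_n+\Delta\big).
\]
It remains to pass from $\hat z_n$ to $z_n$. From any point of $D$, a gradient step with a small fixed stepsize $s$ keeps $L$ at or below its initial value, and so stays in $D$. It lowers $L$ by at least $s|\nabla L|^2/2$. Thus $|\nabla L|^2\le C(L-L_*)$ on $D$, and $|\nabla V(\hat z_n)|^2\le C(V(\hat z_n)-L_*)$. Taylor's formula now gives $V(z_n)-L_*\le C(V(\hat z_n)-L_*)+C|N_n|^2$, which proves (c).
\end{proof}

The other two theorems use the following consequences of Lemma \ref{lem:noise}. Their proofs are in Appendix \ref{app:tech}.

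\begin{lemma}\label{lem:track}
Let $\zeta:[0,S]\to\Theta\times\RR^{d\times m}$ solve $\dot\zeta=\bar H(\zeta)$, and let $z_{n_0}=\zeta(0)$. If $\eps_{n_0}$ is small enough, then with probability at least $1-\delta$,
\[
|z_n-\zeta(t_n)|\le C\sqrt{\eps_{n_0}}\qquad\text{for all $n$ with }t_n\le S .
\]
The constants are uniform over $x_{n_0}$ and over bounded sets of $(h_{n_0},Q_{n_0})$.
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $c=0$, and write $\cA=\cA(\theta)$ and $b=b(\theta)$.
\begin{enumerate}[(i)]
\item If $\langle W,\cA W\rangle>0$ for all $W\ne0$, then $|W_n-\cA^{-1}b|=O(\sqrt{a_n\log n})$ almost surely.
\item If $\cA$ is self-adjoint and has a negative eigenvalue, then the synthesizer explodes.
\item If $\cA$ is self-adjoint, $\cA b=0$ and $b\ne0$, then $\{W_n\}$ is almost surely unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Part (a) follows from Lemma \ref{lem:mono}, Lemma \ref{lem:linear}(i) and $\kappa\le\sqrt d$.

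\emph{Part (b).} Draw $y$ uniformly from $\{\pm1\}^d$ and, independently, $i$ uniformly from $\{1,\dots,d\}$. Let $p$ be the vector that agrees with $y$ in coordinate $i$ and is zero elsewhere. Put $x=y+\sqrt d\,p$. The vector $x$ determines $y$ and $p$, and
\begin{equation}\label{moments}
\langle y,p\rangle=1,\qquad E[yy^\top]=I,\qquad E[py^\top]=E[pp^\top]=I/d .
\end{equation}
The inputs $x_n=y_n+\sqrt d\,p_n$ are independent copies of $x$.

Let $\nu$ be the convolution of $\|\cdot\|_\infty$ with a smooth symmetric probability density supported in $[-\frac18,\frac18]^d$. It is smooth and $1$-Lipschitz for $\|\cdot\|_\infty$. Within $\|\cdot\|_\infty$-distance $\frac38$ of $x$ we have $\|h\|_\infty=\langle p,h\rangle$. Hence $\nu(h)=\langle p,h\rangle$ within distance $\frac14$ of $x$. For a constant $\eta\in(0,\frac18]$ and $\theta\in\RR$, define
\begin{equation}\label{example}
f(\theta,h,x)=x+y\Big((1-r)\eta\tanh\theta+r\big(\nu(h)-1-\sqrt d\big)\Big).
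\end{equation}
This network contracts at rate $r$ in $\|\cdot\|_\infty$. The present theorem needs only $\theta=0$, but we keep $\theta$ general for Theorem \ref{thm:fail}.

Put $\rho=1+\eta\tanh\theta$. Substitution in \eqref{example} shows that the stationary process is
\[
h_n=\rho\,y_n+\sqrt d\,p_n,\qquad J_n=r\,y_np_{n-1}^\top .
\]
Since $\langle y_k,p_k\rangle=1$, products of Jacobians collapse to
\begin{equation}\label{collapse}
J_1^\top\cdots J_j^\top=r^jp_0y_j^\top .
\end{equation}
From \eqref{moments},
\[
E_\theta[h_0y_0^\top]=(\rho+d^{-1/2})I,\qquad E_\theta[p_0h_0^\top]=\frac{\rho+\sqrt d}{d}\,I,\qquad E_\theta[h_0h_0^\top]=v_\rho I,
\]
where $v_\rho=\rho^2+2\rho d^{-1/2}+1$. In particular, Assumption 3 holds. For $j\ge1$, independence gives
\[
(\cP^ju_W)(s_0)=r^j(\rho+d^{-1/2})(\tr W)\,p_0 .
\]
Let $\Pi W=(\tr W/d)I$ be the orthogonal projection onto multiples of the identity. Then
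\begin{equation}\label{Aexample}
\cA(\theta)W=v_\rho\big(W-\varrho_\rho\Pi W\big),\qquad
\varrho_\rho=r_\lambda\frac{(\rho+d^{-1/2})(\rho+\sqrt d)}{v_\rho}.
\end{equation}
At $\theta=0$ we have $\rho=1$, $v_1=2(1+d^{-1/2})$ and $\varrho_1=r_\lambda(1+\sqrt d)/2$.

The operator $\cA(0)$ is self-adjoint. If $\varrho_1>1$, its eigenvalue on $I$ is negative, and Lemma \ref{lem:linear}(ii) applies. Now let $\varrho_1=1$ and $\ell=|h|^2/2$. Then $g_0=u_I$ and $(I-\cT)g=\sum_{j\ge0}\lambda^j\cP^ju_I$. So $b(0)$ is a positive multiple of $I$, and Lemma \ref{lem:linear}(iii) applies.

\emph{Part (c).} Consider the two sets on which \eqref{norms} is tight:
\[
K_1=\{p:\|p\|=|p|=1\},\qquad K_2=\{y:\|y\|=1,\ |y|=\kappa\}.
\]
They are compact and symmetric, and they are nonempty because $\kappa$ is minimal. If $p\in K_1$, a functional $p'$ with $\|p'\|_*=\langle p',p\rangle=1$ has $|p'|\le1$ and so equals $p$. Thus $\|p\|_*=1$.

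The convex hulls of $\{pp^\top:p\in K_1\}$ and $\{yy^\top/\kappa^2:y\in K_2\}$ intersect. This optimality condition goes back to \citet{Ader}, and we recall the argument. All these matrices have trace one. If the hulls were disjoint, there would therefore be a symmetric $S$ with $p^\top Sp>0$ on $K_1$ and $y^\top Sy<0$ on $K_2$. For small $t>0$, the form $|h|^2+t\,h^\top Sh$ would lie strictly between $1$ and $\kappa^2$ on $\{\|h\|=1\}$. This contradicts the minimality of $\kappa$.

Hence there are independent, symmetric, finitely supported random vectors $p\in K_1$ and $y\in K_2$ with
\[
E[pp^\top]=E[yy^\top]/\kappa^2=\Sigma,\qquad\tr\Sigma=1 .
\]
Take independent copies $(p_n,y_n)$ and put $v_n=p_n+y_n/\kappa$. Define
\[
x_n=(p_{n-1},y_{n-1},p_n,y_n),\qquad f(h,x_n)=v_n+r\,y_np_{n-1}^\top(h-v_{n-1}).
\]
The input chain mixes in two steps. The network contracts at rate $r\|y_n\|\|p_{n-1}\|_*=r$, and its stationary state is $h_n=v_n$.

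Let the columns of $O$ be an orthonormal basis of the range of $\Sigma$, and take $\varphi=O^\top h$. We have $E[v_0v_0^\top]=2\Sigma$, $E[v_0y_0^\top]=\kappa\Sigma$ and $E[p_0v_0^\top]=\Sigma$. So Assumption 3 holds, and
\[
\cA W=2W\,O^\top\Sigma O-r\kappa\,\langle W,\Sigma O\rangle\,\Sigma O .
\]
This operator is self-adjoint, and $\langle O,\cA O\rangle=2-r\kappa<0$. Lemma \ref{lem:linear}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Use the network \eqref{example}, with $\eta$ so small that $\varrho_\rho>1$ whenever $|\rho-1|\le\eta$. Take
\[
\ell(\theta,h,x)=\tfrac12\theta^2+\tfrac12|h|^2-\tfrac12|f(\theta,h,x)|^2 .
\]
Stationarity gives $L(\theta)=\theta^2/2$. Also $g_0=(I-\cP)u_I$, so $g=u_I$. Hence $\cE\equiv0$ and $b(\theta)=\cA(\theta)I$. Since $G_1=(1-r)\eta\,y_1/\cosh^2\theta$,
\[
F(\theta,W)=\theta+k(\theta)\tr(W-I),\qquad k(\theta)=\frac{(1-r)\eta\,(\rho+d^{-1/2})}{\cosh^2\theta}>0 .
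\]
By \eqref{Aexample}, the solution of $\dot\zeta=\bar H(\zeta)$ from $(0,0)$ has $W=(1-w)I$, where $w(0)=1$ and
\[
\dot w=v_\rho(\varrho_\rho-1)\,w,\qquad \dot\theta=c\big(d\,k(\theta)\,w-\theta\big).
\]
The right sides grow at most linearly, so the solution exists for all time. The coefficient of $w$ in the first equation is bounded below by a positive constant, so $w\to\infty$. If $\theta$ stayed bounded, the second equation would give $\dot\theta\to\infty$, which is impossible. Hence $L(\theta(S))>M$ for some $S$. Apply Lemma \ref{lem:track} on $[0,S+1]$ with $\delta=1/n_0$, and let $n_0\to\infty$.
\end{proof}

\section{Conclusions}

A stable recurrent network need not have a stable synthesizer. The exact worst-case condition is $r^T<2/(1+\sqrt d)$, and under it the unmodified online algorithm satisfies an all-time bound in every well of the loss. Our analysis is restricted to contractive networks and to synthesizers that are linear in their parameters, and we have not optimized the constants $C$. The divergent networks were built for the purpose, so particular architectures such as LSTMs may have a more favorable threshold. Finding those thresholds, and treating networks that contract only on average, are natural next problems.

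\appendix

\section{A Martingale Inequality}\label{app:mart}

We use the Azuma--Hoeffding inequality \citep{Azuma} in the following form.

\begin{theorem}\label{thm:azuma}
Let $D_1,\dots,D_n$ be real martingale differences with $|D_k|\le c_k$ almost surely, for constants $c_k$. Then for every $s>0$,
\[
P\Big(\Big|\sum_{k=1}^nD_k\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2\sum_kc_k^2}\Big).
\]
\end{theorem}

\section{Technical Proofs}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:mean}}

Restrict the weights to a compact subset of $\Theta$, and let $\cY$ be an invariant set as in Section \ref{sec:proof}. Run two copies of the network in $\cY$ on the same inputs, with fixed weights $\theta$ and $\theta'$. Assumption 2 gives
\begin{align*}
\|h_j-h_j'\|&\le r\|h_{j-1}-h_{j-1}'\|+C|\theta-\theta'|,\\
\|Q_j-Q_j'\|&\le r\|Q_{j-1}-Q_{j-1}'\|+C\big(\|h_{j-1}-h_{j-1}'\|+|\theta-\theta'|\big).
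\end{align*}
Therefore, for any $\bar r\in(r,1)$,
\begin{equation}\label{forget}
\|h_j-h_j'\|+\|Q_j-Q_j'\|\le C\bar r^{\,j}\big(\|h_0-h_0'\|+\|Q_0-Q_0'\|\big)+C|\theta-\theta'| .
\end{equation}

Start from $(h,Q)=(0,0)$ at time $-k$. By \eqref{forget}, the values at time zero converge uniformly to the stationary ones as $k\to\infty$. Differentiate the recursions once and then twice in $\theta$, first for $h$ and then for $Q$. Each derivative obeys a linear recursion that contracts by $r$, with a forcing term made of quantities already bounded. These derivatives are thus bounded uniformly in $k$ and in the inputs. It follows that $L$ and the two components of the mean update are locally uniform limits of functions with uniformly bounded first and second derivatives. By the Arzel\`a--Ascoli theorem, the first derivatives converge and their limits are locally Lipschitz.

In the limit, $\partial_\theta h_0=\sum_{j\ge0}J_0\cdots J_{1-j}G_{-j}$, where an empty product is the identity. Shift the $j$th term forward by $j+1$ steps and use the Markov property. This gives
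\[
\nabla L=E_\theta[\nabla_\theta\ell_1]+\sum_{j\ge0}E_\theta\big[G_1^\top J_2^\top\cdots J_{j+1}^\top\nabla_h\ell_{j+2}\big]
=E_\theta\big[\nabla_\theta\ell_1+G_1^\top g(s_1)\big].
\]
Similarly, $Q_0(v)=\sum_{j\ge0}\lambda^j(J_{1-j}^\top\cdots J_0^\top v)\varphi_{-j}^\top$. For fixed $W$, the conditional mean of $e_1$ given the past is $((I-\cP)(g-u_W))(s_0)$. Shifting the $j$th term by $j$ steps gives
\[
E_\theta[Q_0(e_1)]=\sum_{j\ge0}\lambda^jE_\theta\big[(\cP^j(I-\cP)(g-u_W))(s_0)\,\varphi_0^\top\big].
\]
Since $\sum_{j\ge0}\lambda^j\cP^j(I-\cP)=I-\cT$, this equals $b(\theta)-\cA(\theta)W$. \qed

\subsection{Proof of Lemma \ref{lem:mono}}

Given $v$, choose $p$ and $y$ with $\|p\|_*=\|y\|=1$, $\langle p,v\rangle=\|v\|$ and $\langle y,v\rangle=\|v\|_*$. The left side of \eqref{key} equals
\[
v^\top\big(\kappa\,pp^\top+\kappa^{-1}yy^\top\big)v .
\]
The matrix here has the same nonzero eigenvalues as the Gram matrix
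\[
\begin{pmatrix}\kappa|p|^2&\langle p,y\rangle\\ \langle p,y\rangle&\kappa^{-1}|y|^2\end{pmatrix}.
\]
By \eqref{norms}, $|p|\le1$ and $|y|\le\kappa$, so both diagonal entries are at most $\kappa$. By duality, $|\langle p,y\rangle|\le1$. The largest eigenvalue is therefore at most $\kappa+1$, which proves \eqref{key}.

Now let $u$ be square-integrable and $j\ge1$. Since $s_0$ and $s_j$ have the same law,
\begin{align*}
\langle u,\cP^ju\rangle_\theta&=E_\theta\langle J_j\cdots J_1u(s_0),u(s_j)\rangle
\le r^jE_\theta\big[\|u(s_0)\|\,\|u(s_j)\|_*\big]\\
&\le\frac{r^j}2E_\theta\big[\kappa\|u(s_0)\|^2+\kappa^{-1}\|u(s_0)\|_*^2\big]
\le r^j\,\frac{1+\kappa}2\,|u|_\theta^2 .
\end{align*}
Summing over $j$ gives $\langle u,\cT u\rangle_\theta\le\varrho|u|_\theta^2$. Hence
\[
\langle W,\cA W\rangle=\langle u_W,(I-\cT)u_W\rangle_\theta\ge(1-\varrho)|u_W|_\theta^2 .
\]
If $\varrho<1$, Assumption 3 then makes $\cA$ invertible.

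The error bound follows by the usual Galerkin argument. Let $u^\circ$ be the orthogonal projection of $g$ onto $\{u_W\}$, and put $w=u_{W^*}-u^\circ$. Both $(I-\cT)(g-u_{W^*})$ and $g-u^\circ$ are orthogonal to $w$. The operator norm of $\cT$ is at most $\kappa r_\lambda\le2\varrho$. Thus
\[
(1-\varrho)|w|_\theta^2\le\langle w,(I-\cT)w\rangle_\theta=-\langle w,\cT(g-u^\circ)\rangle_\theta\le2\varrho\,|w|_\theta\,\cE(\theta).
\]
The triangle inequality gives the stated bound on $|u_{W^*}-g|_\theta$. Finally, Lemma \ref{lem:mean} gives $F(\theta,W^*)-\nabla L=E_\theta[G_1^\top(u_{W^*}-g)(s_1)]$, and the Cauchy--Schwarz inequality bounds its norm by $\beta$. \qed

\subsection{Proof of Lemma \ref{lem:poisson}}

Let $H_j(z,Y)=E[H(z,Y_j,x_{j+1})\mid Y_0=Y]$, with the weights fixed at those in $z$. On $\cK\times\cY$, the function $H$ is bounded and is Lipschitz in $(z,h,Q)$, uniformly in the inputs. By \eqref{forget},
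\[
|H_j(z,Y)-H_j(z',Y)|\le C|z-z'|\qquad\text{uniformly in }j .
\]

Next, reset $(h,Q)$ to $(0,0)$ at time $i=\lfloor j/2\rfloor$. By \eqref{forget}, this changes $H(z,Y_j,x_{j+1})$ by at most $C\bar r^{\,j/2}$, both for the chain started at $Y$ and for the stationary chain. After the reset, this quantity is a bounded function of $x_i,\dots,x_{j+1}$ alone. Assumption 1 then gives $|H_j(z,Y)-\bar H(z)|\le Ce^{-\gamma j}$ for some $\gamma>0$.

The series $U=\sum_{j\ge0}(H_j-\bar H)$ therefore converges uniformly and is bounded. It solves the stated equation by the Markov property. Moreover,
\[
|U(z,Y)-U(z',Y)|\le C\sum_{j\ge0}\min\big(e^{-\gamma j},|z-z'|\big)\le C|z-z'|^{1/2}\sum_{j\ge0}e^{-\gamma j/2},
\]
which is the required modulus of continuity. \qed

\subsection{Proof of Lemma \ref{lem:track}}

Let $\cK$ be a compact neighborhood of $\zeta([0,S])$, and work on the event of Lemma \ref{lem:noise}. We have $\zeta(t_n)=\zeta(t_{n-1})+a_n\bar H(\zeta(t_{n-1}))+O(a_n^2)$. For $n\le\tau$ with $t_n\le S$, equation \eqref{hat} gives
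\[
|\hat z_n-\zeta(t_n)|\le(1+Ca_n)|\hat z_{n-1}-\zeta(t_{n-1})|+Ca_n\sqrt{\eps_{n_0}} .
\]
Iterating this and adding $|N_n|$ yields $|z_n-\zeta(t_n)|\le C\sqrt{\eps_{n_0}}$. When $\eps_{n_0}$ is small, this places $z_n$ in $\cK$, so $n\ne\tau$. Hence no exit occurs while $t_n\le S$. \qed

\subsection{Proof of Lemma \ref{lem:linear}}

With frozen weights, $\{Y_n\}$ does not depend on $\{W_n\}$. The update is affine:
\[
W_n=W_{n-1}+a_n(b_n-\cA_nW_{n-1}),
\]
with bounded coefficients, and $\cA_n$ does not depend on the loss. Let $\Phi_t$ be the flow of $\dot W=b-\cA W$, which is also affine.

Divide time into blocks. Let $n_{i+1}$ be the first index with $t_{n_{i+1}}-t_{n_i}\ge1$. This difference is at most $2$ for large $i$, and $n_{i+1}/n_i\to1$ because $\alpha<1$. Let $\Psi_{i,n}$ be the random affine map that takes $W_{n_i}$ to $W_n$.

Condition on the past at time $n_i$ and apply Lemma \ref{lem:track}, with $S=2$ and $\delta=n_i^{-2}$. Do this for the starting point $0$ and for each of the $dm$ coordinate matrices. These points determine an affine map. By the Borel--Cantelli lemma, almost surely for all large $i$,
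\begin{equation}\label{block}
|\Psi_{i,n}(W)-\Phi_{t_n-t_{n_i}}(W)|\le\eta_i(1+|W|)\qquad\text{for all $W$ and }n_i\le n\le n_{i+1},
\end{equation}
where $\eta_i=C\sqrt{a_{n_i}\log n_i}$. Note that $\eta_i\to0$ and $\eta_{i+1}/\eta_i\to1$.

(i) Let $W^*=\cA^{-1}b$. The flow contracts toward $W^*$ at some rate $\mu>0$, so \eqref{block} gives
\[
|W_{n_{i+1}}-W^*|\le(e^{-\mu}+\eta_i)|W_{n_i}-W^*|+C\eta_i .
\]
Hence $|W_{n_i}-W^*|=O(\eta_i)$. Using \eqref{block} again extends this to all $n$.

(iii) The flow increases $\langle b,W\rangle$ at the constant rate $|b|^2$. If $\{W_n\}$ were bounded, \eqref{block} would give $\langle b,W_{n_{i+1}}\rangle\ge\langle b,W_{n_i}\rangle+|b|^2-o(1)$, a contradiction.

(ii) Let $\Pi$ be the orthogonal projection onto the negative eigenspaces of $\cA$. Over one block, the linear part of the flow expands the range of $\Pi$ by a factor of at least $1+3\gamma_0$, for a constant $\gamma_0>0$. It does not expand the orthogonal complement. Letting $|W|\to\infty$ in \eqref{block} shows that the linear part $\Lambda_i$ of $\Psi_{i,n_{i+1}}$ differs from that of the flow by at most $\eta_i$ in operator norm. Suppose $\eta_i\le\gamma_0/2$ and $|Z-\Pi Z|\le|\Pi Z|$. Then
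\[
|\Pi\Lambda_iZ|\ge(1+2\gamma_0)|\Pi Z|,\qquad |\Lambda_iZ-\Pi\Lambda_iZ|\le(1+\gamma_0)|\Pi Z| .
\]
So this cone is eventually invariant, and its nonzero elements grow geometrically from block to block.

Take $n_0$ so large that $a_n\cA_n$ always has operator norm at most $\frac12$. Every step is then invertible, and a block can shrink a vector by at most a constant factor. Pull a nonzero element of the cone back to time $n_0$. This gives a solution of $Z_n=(I-a_n\cA_n)Z_{n-1}$ with $|Z_n|\ge\exp(2\gamma n^{1-\alpha})$ for all large $n$. Here $\gamma>0$ is deterministic, because the number of blocks up to time $n$ is of order $n^{1-\alpha}$.

Fix an input path for which such a solution exists. Replacing $W_{n_0}$ by $W_{n_0}+sZ_{n_0}$ replaces $W_n$ by $W_n+sZ_n$. For large $n$, the set of $s\in\RR$ with $|W_n+sZ_n|<\exp(\gamma n^{1-\alpha})$ has length at most $2\exp(-\gamma n^{1-\alpha})$. These lengths are summable, so almost every $s$ lies in only finitely many of the sets. The exceptional initial values thus meet every line parallel to $Z_{n_0}$ in a null set, and so they form a null set. Fubini's theorem now exchanges the roles of the input path and the initial value. \qed

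\subsection{Proof of Corollary \ref{cor}}

For BP($\lambda$), rearrange $r_\lambda<2/(1+\sqrt d)$ and apply Theorem \ref{thm:threshold}(a) and (b).

For horizon $T$, the block network satisfies the assumptions with $r^T$ in place of $r$. Theorem \ref{thm:threshold}(a) gives safety when $r^T<2/(1+\sqrt d)$. Conversely, form the block network of \eqref{example} at $\theta=0$. By \eqref{collapse}, its operator $\cA$ is given by \eqref{Aexample} with $r^T$ in place of $r_\lambda$. For the per-step loss $|h|^2/2$, its constant term is
\[
b=\sum_{j=0}^{T-1}E_0\big[(\cP^ju_I)(s_0)\,h_0^\top\big],
\]
where $\cP$ is the one-step operator. This is a positive multiple of $I$. Lemma \ref{lem:linear}(ii) and (iii) therefore rule out safety when $r^T\ge2/(1+\sqrt d)$. \qed

\end{document}
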